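# Domain Adaptation with Multiple Sources and Multiple Consistent Targets: The Exact Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $k$ source distributions and, for each, a hypothesis with loss at most $\epsilon$, Mansour, Mohri and Rostamizadeh showed that some distribution weighted combining rule has loss arbitrarily close to $3\epsilon$ or less for every mixture and every consistent target function. They left open whether $3\epsilon$ can be reduced to $\epsilon+o(\epsilon)$. We show that it cannot, and we determine the worst-case factor for every $k\ge 2$. For the absolute loss on finite input spaces, the factor is exactly
$$1+\frac{2(k-1)}{(1+\sqrt{k-1})^2}\quad\text{for distribution weighted rules,}\qquad 2-\frac1k\quad\text{for arbitrary rules.}$$
The first quantity tends to $3$ and exceeds the second as soon as $k\ge3$. The optimal factor is obtained by giving weight $2/k$ to a distribution weighted mean and weight $1-2/k$ to a distribution weighted median. Both upper bounds hold, up to an arbitrarily small additive term, for all continuous, symmetric, convex losses on a compact convex output set that obey the triangle inequality. For the absolute loss and explicitly given distributions, a linear program attains $2-1/k$ without labels. We also determine both factors for the losses $|y-y'|^p$ when the number of sources is unrestricted.

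## 1 Introduction

A learner who combines predictors trained by others often has no labeled data. In the model of Mansour, Mohri and Rostamizadeh [8], the learner receives input distributions $D_1,\dots,D_k$ and hypotheses $h_1,\dots,h_k$, with the promise that $h_i$ has loss at most $\epsilon$ on $D_i$. The goal is to predict well on an unknown mixture of the $D_i$.

The solution proposed in [8] is the *distribution weighted combining rule*, which averages the values $h_i(x)$ with weights proportional to $z_iD_i(x)$. It achieves loss $\epsilon$ if the parameter $z$ may depend on the mixture, and loss arbitrarily close to $\epsilon$ if $z$ may depend on the target function. The learner, however, knows neither, and needs one hypothesis that works for all mixtures and all targets consistent with the promise. For this problem, Section 6 of [8] proves a factor of $3$ under the triangle inequality and leaves open whether a bound of $\epsilon+o(\epsilon)$ holds. A factor of $2$ for unrestricted hypotheses is implicit in the proof of Lemma 4 there, which shows that any two consistent targets are within $2\epsilon$ of each other.

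Later work extended the model to targets that are not mixtures [9], to stochastic labels [6], and to weights derived from a domain classifier [4]. The optimization problems for $z$ in [4, 6] are written in terms of the true losses, and so concern a fixed target. Zemer, Mansour and Fine [12] recently gave a convex program that uses the risk of every hypothesis on every source. Its guarantee is $\epsilon$ plus an instance-dependent term. We know of no earlier improvement of the factors $3$ and $2$ for the absolute loss, and of no matching lower bounds.

We determine both factors exactly. Let
$$c_m=1+\frac{2(m-1)}{(1+\sqrt{m-1})^2}.$$
For the absolute loss, the worst-case factors with $k$ sources are as follows.

| $k$ | 2 | 3 | 4 | 10 | 101 | $\to\infty$ |
|---|---|---|---|---|---|---|
| distribution weighted rules: $c_k$ | 1.5 | 1.686 | 1.804 | 2.125 | 2.653 | 3 |
| arbitrary rules: $2-1/k$ | 1.5 | 1.667 | 1.75 | 1.9 | 1.990 | 2 |

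Thus distribution weighting is optimal in the worst case for two sources, and for no larger number. Other ways of turning densities into weights do not close the gap: their factor also tends to at least $3$. An optimal rule compares the predictions themselves, and a weighted median is enough for that purpose.

The same formula covers partial knowledge. If the target is one of $m\le k$ known consistent functions, or if the mixture lies in the convex hull of $m$ known mixtures, then the exact factor for distribution weighted rules is $c_m$, however large $k$ is. The two $\epsilon$ guarantees of [8] and its $3\epsilon$ guarantee are therefore the two ends of one sequence, $c_1=1$ and $\lim c_m=3$. Two candidate targets already force a factor of $3/2$.

We take from [8] the smoothed weights and the use of a fixed point to pass from an average over sources to a maximum. The new ingredients are a sharp inequality at a single input point (Lemma 1) and examples that match it. The way the triangle inequality is used in that lemma is modeled on analyses of random dictatorship in social choice [1, 2]. Bousquet, Kane and Moran [3] found a similar gap, between $3$ and $2$, for proper and improper density estimation. Their problem is different, but our duality argument in Section 5 is in the spirit of theirs.

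Section 2 fixes the model. Section 3 gives the lower bounds and Section 4 the matching upper bounds. Section 5 presents the linear program, and Section 6 treats power losses.

## 2 Problem Set-Up

Let $\mathcal X$ be a finite input space, $U$ the uniform distribution on it, and $\mathcal Y\subset\mathbb R^d$ a compact convex output set. None of our bounds depends on $|\mathcal X|$ or $d$. The loss $L\colon\mathcal Y\times\mathcal Y\to[0,M]$ is continuous, symmetric, and convex in each argument. It *obeys the triangle inequality* if $L(y,y'')\le L(y,y')+L(y',y'')$ for all $y,y',y''$. The absolute loss $|y-y'|$ does, as does the total variation distance between probability vectors.

We write $\mathcal L(D,h,f)=\sum_xD(x)L(h(x),f(x))$. We denote by $\Delta_r$ the simplex of $\mathbb R^r$, and set $\Delta=\Delta_k$ and $D_\lambda=\sum_i\lambda_iD_i$. The set of *consistent target functions*
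$$\mathcal F=\{f\colon\mathcal X\to\mathcal Y\;:\;\mathcal L(D_i,h_i,f)\le\epsilon\text{ for all }i\in[k]\}$$
is assumed to be nonempty.

The learner knows that the target lies in a nonempty set $\mathcal G\subseteq\mathcal F$, and that the mixture lies in the convex hull $\Lambda$ of some $\lambda^1,\dots,\lambda^r\in\Delta$. The worst-case loss of $h$ is
$$R(h)=\sup_{\lambda\in\Lambda,\ f\in\mathcal G}\mathcal L(D_\lambda,h,f).$$
The problem has *order at most $m$* if $\min(k,r,|\mathcal G|)\le m$. The *full problem*, studied in Section 6 of [8], has $\mathcal G=\mathcal F$ and $\Lambda=\Delta$. Its order is at most $k$.

For $z\in\Delta$ and $\eta>0$, let $\omega_j(x)=z_jD_j(x)+\eta U(x)/k$. The *distribution weighted combining rule* is
$$h_z^\eta(x)=\frac{\sum_j\omega_j(x)h_j(x)}{\sum_j\omega_j(x)}.$$
Our lower bounds also allow $\eta=0$ whenever all denominators are positive. A *distribution weighted median* for $(z,\eta)$ is any function $\mu$ such that, for all $x$,
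$$\mu(x)\in\operatorname*{argmin}_{y\in\mathcal Y}\sum_j\omega_j(x)L(h_j(x),y).$$
For the absolute loss this is an ordinary weighted median of $h_1(x),\dots,h_k(x)$.

## 3 Lower Bounds

In this section $L$ is the absolute loss and $\mathcal Y=[-1,1]$.

### 3.1 Distribution weighted combining rules

In the following example, each source disagrees with each other source on a small set where the other source has $s$ times as much mass. Any one source may be right on all the sets where it is outweighed, because this costs each of the others very little.

Let $2\le m\le k$, $s\ge1$ and $0<\epsilon\le1/(2+s)$, and put $b=\epsilon/(m-1+s)$. The input space consists of a point $x_{ij}$ for each ordered pair of distinct $i,j\in[m]$, a point $x_i$ for each $i\in[m]$, and a point $x_0$. Set
$$D_i(x_{ij})=b,\qquad D_j(x_{ij})=sb,\qquad D_i(x_i)=\epsilon .$$
Each source puts all its remaining mass on $x_0$. This is possible because $(m-1)(1+s)b+\epsilon\le(2+s)\epsilon\le1$. In particular, sources $m+1,\dots,k$ are concentrated on $x_0$.

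At $x_{ij}$, hypothesis $h_j$ predicts $0$ and all other hypotheses predict $1$. At $x_0,x_1,\dots,x_m$, all hypotheses predict $0$. For $i\in[m]$, let $f_i$ be the indicator of $\{x_i\}\cup\{x_{ij}:j\ne i\}$.

Each $f_i$ is consistent:

- On the support of $D_i$, it differs from $h_i$ only at $x_i$, which has mass $\epsilon$.
- On the support of $D_j$, for $j\in[m]\setminus\{i\}$, it differs from $h_j$ exactly at the $m-1$ points $x_{jl}$ and at $x_{ij}$. These have total mass $(m-1+s)b=\epsilon$.
- On the remaining sources the loss is zero.

For any $h\colon\mathcal X\to\mathbb R$, the point $x_{ij}$ contributes to $\sum_{l\le m}\mathcal L(D_l,h,f_l)$ the amount
$$b\,|1-h(x_{ij})|+sb\,|h(x_{ij})|\ \ge\ b\big(1+(s-1)h(x_{ij})\big).$$
Hence
$$\sum_{i=1}^m\mathcal L(D_i,h,f_i)\ \ge\ \epsilon\sum_{i=1}^m|1-h(x_i)|+b\sum_{i\ne j}\big(1+(s-1)h(x_{ij})\big).\tag{1}$$

Now let $h=h_z^\eta$. Put $\tau=\eta/|\mathcal X|$ and $u_i=bz_i+\tau/(s+1)$. For $i\le m$ we have $u_i>0$, since the denominator of $h$ at $x_i$ is positive. As $(k-1)/k\ge1/2\ge1/(s+1)$,
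$$h(x_{ij})=\frac{bz_i+\tau(k-1)/k}{bz_i+sbz_j+\tau}\ \ge\ \frac{u_i}{u_i+su_j}.$$
By the Cauchy–Schwarz inequality, followed by $4u_iu_j\le(u_i+u_j)^2$,
$$h(x_{ij})+h(x_{ji})\ \ge\ \frac{(u_i+u_j)^2}{(u_i+u_j)^2+2(s-1)u_iu_j}\ \ge\ \frac2{s+1}.\tag{2}$$
Also $h(x_i)=0$. Both properties are preserved under convex combinations of such rules. Substituting them in (1) gives
$$\frac1m\sum_{i=1}^m\mathcal L(D_i,h,f_i)\ \ge\ \epsilon+(m-1)b\Big(1+\frac{s-1}{s+1}\Big)=\Big(1+\frac{2s(m-1)}{(s+1)(m-1+s)}\Big)\epsilon .$$
For $s=\sqrt{m-1}$ the right side is $c_m\epsilon$. This proves our first lower bound.

**Theorem 1.** *Let $2\le m\le k$ and $0<\epsilon\le1/(2+\sqrt{m-1})$. For the absolute loss, there is a problem with $k$ sources, Boolean hypotheses and Boolean targets $f_1,\dots,f_m\in\mathcal F$ such that every distribution weighted combining rule $h$, and every convex combination $h$ of such rules, satisfies*
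$$\max_{i\le m}\mathcal L(D_i,h,f_i)\ge c_m\epsilon .$$

The theorem uses only $m$ targets and $m$ mixtures, so it applies to each of the three ways in which a problem can have order at most $m$. With $m=k$ it applies to the full problem, and shows that the constant $3$ in [8, Corollary 1] cannot be replaced by any smaller absolute constant.

### 3.2 Arbitrary combining rules

Take $s=1$ in the same example. The last sum in (1) no longer depends on $h$, and $b=\epsilon/m$. Every $h$ that vanishes at $x_1,\dots,x_m$ therefore satisfies
$$\frac1m\sum_{i=1}^m\mathcal L(D_i,h,f_i)\ge\epsilon+\frac{m-1}{m}\,\epsilon .$$
For a general $h$, change $f_i(x_i)$ to $-1$ whenever $h(x_i)>0$. The modified $f_i$ is still consistent and has $|f_i(x_i)-h(x_i)|\ge1$, so the same bound holds.

**Theorem 2.** *Let $2\le m\le k$ and $0<\epsilon\le1/3$. For the absolute loss, there is a problem with $k$ sources such that, for every $h\colon\mathcal X\to\mathbb R$, some $i\le m$ and $f\in\mathcal F$ satisfy*
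$$\mathcal L(D_i,h,f)\ge(2-1/m)\epsilon .$$
*If $h(x)$ lies between $\min_jh_j(x)$ and $\max_jh_j(x)$ for all $x$, then $f$ can be taken from a fixed set of $m$ Boolean functions.*

### 3.3 Density gated rules

Call $h$ *density gated* if
$$h(x)=\sum_j\gamma_j\big(D_1(x),\dots,D_k(x)\big)\,h_j(x)$$
for some map $\gamma\colon\mathbb R^k\to\Delta$. The map may be chosen with knowledge of all the $D_j$ and $h_j$. This class contains the rules $h_z^\eta$, the norm and maximum combinations of [9], and the rule of [4] with exact domain posteriors. To defeat it, we use points that have the same densities but different predictions.

Fix an integer $1\le t\le k-1$ and $0<\epsilon\le1/(t+2)$. Put $N=\binom{k-1}{t}$ and define $b$ by $Nb=\epsilon(k-1)/(k-1+t)$.

For each set $T\subseteq[k]$ of size $t+1$ and each $a\in T$, create a point $x_{T,a}$. It has mass $b$ under each source in $T$ and mass $0$ under the others. At this point, $h_l$ predicts $0$ if $l\in T\setminus\{a\}$, and $1$ otherwise. Add points $x_1,\dots,x_k,x_0$ with masses and predictions as before. This is possible because $(t+1)Nb+\epsilon\le1$. Let $f_i$ be the indicator of the set consisting of $x_i$ and all the points $x_{T,i}$.

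Again $\mathcal L(D_i,h_i,f_i)=\epsilon$. For $j\ne i$, there are $N$ sets containing $j$, and $Nt/(k-1)$ of them also contain $i$. So $\mathcal L(D_j,h_j,f_i)=Nb\,(1+t/(k-1))=\epsilon$, and $f_i\in\mathcal F$.

A density gated $h$ uses the same weights at all $t+1$ points belonging to a given $T$. Since $\sum_{a\in T}h_l(x_{T,a})\ge1$ for every $l$, we get $\sum_{a\in T}h(x_{T,a})\ge1$. Consequently,
$$\sum_{a\in T}\sum_{i\in T}|h(x_{T,a})-f_i(x_{T,a})|=\sum_{a\in T}\big(1+(t-1)h(x_{T,a})\big)\ge2t .$$
There are $kN/(t+1)$ sets $T$, and $h(x_i)=0$. Thus $\frac1k\sum_i\mathcal L(D_i,h,f_i)\ge\epsilon+2tNb/(t+1)$.

**Theorem 3.** *Let $1\le t\le k-1$ be an integer and $0<\epsilon\le1/(t+2)$. For the absolute loss, there is a full problem with $k$ sources in which every density gated rule has*
$$R(h)\ge\Big(1+\frac{2t(k-1)}{(t+1)(k-1+t)}\Big)\epsilon .$$
*The factor is $c_k$ when $k-1=t^2$, and it is $3-O(1/\sqrt k)$ for $t=\lceil\sqrt{k-1}\,\rceil$.*

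## 4 Existence of Optimal Hypotheses

We now match Theorems 1 and 2 for every loss that obeys the triangle inequality. The argument has two parts: an inequality at a single input point, and the choice of $z$.

Fix $m\ge2$. We treat both bounds together by letting $(\theta,B)$ be either of the pairs
$$\text{(i)}\quad\theta=1,\ \ B=\frac2{(1+\sqrt{m-1})^2};\qquad\qquad\text{(ii)}\quad\theta=\frac2m,\ \ B=\frac1m .$$
Here $\theta$ will be the weight of the mean, and the resulting factor will be $1+(m-1)B$. This equals $c_m$ in case (i) and $2-1/m$ in case (ii).

Both pairs satisfy $B\le\theta\le1$, $mB\ge1$, and
$$(\theta W-B)(1-2W)\le(mB-1)W\qquad\text{for all real }W.\tag{3}$$
In case (ii), the left side of (3) is $-(2W-1)^2/m$ and the right side is $0$. In case (i), write $s=\sqrt{m-1}$. Then $mB=2(1+s^2)/(1+s)^2\ge1$, and the right side of (3) minus the left side is
$$2W^2-\big(2-(m-2)B\big)W+B=2\Big(W-\frac1{1+s}\Big)^2 .$$
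The value $1/(1+s)$, at which this vanishes, is the share of the lighter source at $x_{ij}$ in Section 3.1.

### 4.1 A single input point

In the next lemma, $a_j$ is the prediction of source $j$ and $y_g$ is the value of the $g$th target. The weight $w_{gj}$ is the part of source $j$'s weight that is evaluated against that target.

**Lemma 1.** *Assume that $L$ obeys the triangle inequality. Let $a_1,\dots,a_k\in\mathcal Y$, and let $w_{gj}\ge0$, for $g\in[m]$ and $j\in[k]$, be weights that are not all zero. Put*
$$W_g=\sum_jw_{gj},\qquad w_j=\sum_gw_{gj},\qquad S(y)=\sum_jw_jL(a_j,y).$$
*Let $\bar a=\sum_jw_ja_j/\sum_jw_j$, let $\mu$ minimize $S$ on $\mathcal Y$, and let $\hat y=\theta\bar a+(1-\theta)\mu$. Then, for all $y_1,\dots,y_m\in\mathcal Y$,*
$$\sum_gW_gL(\hat y,y_g)\ \le\ (1-B)\sum_{g,j}w_{gj}L(a_j,y_g)+B\sum_gS(y_g).\tag{4}$$

*Proof.* By homogeneity, we may assume that the weights sum to $1$. Put
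$$P_g=\sum_jw_{gj}L(a_j,y_g),\qquad Q_g=\sum_jw_{gj}L(a_j,\mu),\qquad S^*=S(\mu)=\sum_gQ_g .$$
The triangle inequality through each $a_j$, weighted by $w_{gj}$, gives
$$W_gL(\mu,y_g)\le P_g+Q_g.\tag{5}$$
By convexity, $L(\hat y,y_g)\le\theta S(y_g)+(1-\theta)L(\mu,y_g)$. So the quantity
$$E_g=W_gL(\hat y,y_g)-(1-B)P_g-BS(y_g)$$
satisfies
$$E_g\le(\theta W_g-B)S(y_g)-(\theta-B)P_g+(1-\theta)Q_g.\tag{6}$$
We claim that
$$E_g\le(\theta W_g-B)S^*+(mB-\theta)Q_g.\tag{7}$$

If $\theta W_g\le B$, then (7) follows from (6), because $S(y_g)\ge S^*$, $\theta\ge B$ and $mB\ge1$.

If $\theta W_g>B$, then $W_g>0$. Write $S(y_g)=\sum_{g'}\sum_jw_{g'j}L(a_j,y_g)$. Apply the triangle inequality through $\mu$ to the terms with $g'\ne g$, and then apply (5):
$$S(y_g)\le P_g+(S^*-Q_g)+(1-W_g)L(\mu,y_g)\le S^*+\frac{P_g}{W_g}+\frac{1-2W_g}{W_g}\,Q_g .$$
Substituting in (6) yields
$$E_g\le(\theta W_g-B)S^*+B\Big(1-\frac1{W_g}\Big)P_g+\Big(\frac{(\theta W_g-B)(1-2W_g)}{W_g}+1-\theta\Big)Q_g .$$
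The coefficient of $P_g$ is nonpositive. By (3), the coefficient of $Q_g$ is at most $mB-\theta$. This proves (7).

Summing (7) over $g$ gives $\sum_gE_g\le(\theta-mB)S^*+(mB-\theta)S^*=0$, which is (4). $\square$

### 4.2 Choosing the parameter

Consider a problem of order at most $m$. If $r>k$, replace $\Lambda$ by $\Delta$, which has $k$ vertices. This can only increase $R$, so we may assume that $\min(r,|\mathcal G|)\le m$.

For $\ell\in[r]$, let $R_\ell(h)=\sup_{f\in\mathcal G}\mathcal L(D_{\lambda^\ell},h,f)$. Then $R=\max_\ell R_\ell$. Each $R_\ell$ is continuous on $\mathcal Y^{\mathcal X}$, because $L$ is uniformly continuous.

Fix $\eta>0$. For $\zeta\in\Delta_r$, put $z=\sum_\ell\zeta_\ell\lambda^\ell$ and
$$H(\zeta)=\{\theta h_z^\eta+(1-\theta)\mu\;:\;\mu\text{ is a distribution weighted median for }(z,\eta)\}.$$

**Lemma 2.** *Assume that $L$ obeys the triangle inequality. For every $\zeta\in\Delta_r$ and $h\in H(\zeta)$,*
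$$\sum_\ell\zeta_\ell R_\ell(h)\le\big(1+(m-1)B\big)(\epsilon+\eta M).$$

*Proof.* Choose any $f^1,\dots,f^r\in\mathcal G$. At most $m$ of them are distinct. Hence there are $f_1,\dots,f_m\in\mathcal G$ and a partition of $[r]$ into possibly empty sets $A_1,\dots,A_m$ such that $f^\ell=f_g$ for $\ell\in A_g$.

At each $x$, apply Lemma 1 with $a_j=h_j(x)$, $y_g=f_g(x)$ and
$$w_{gj}=\sum_{\ell\in A_g}\zeta_\ell\big(\lambda_j^\ell D_j(x)+\eta U(x)/k\big).$$
Then $w_j=\omega_j(x)$, so we may take $\hat y=h(x)$. Sum (4) over $x$. The left side is at least $\sum_\ell\zeta_\ell\mathcal L(D_{\lambda^\ell},h,f^\ell)$.

For the right side, note that every $\lambda\in\Delta$ and $f\in\mathcal F$ satisfy
$$\sum_x\sum_j\big(\lambda_jD_j(x)+\eta U(x)/k\big)L(h_j(x),f(x))\le\epsilon+\eta M .$$
Applying this to the pairs $(\lambda^\ell,f^\ell)$ bounds the first term by $(1-B)(\epsilon+\eta M)$. Applying it to the pairs $(z,f_g)$ bounds the second term by $mB(\epsilon+\eta M)$. Taking the supremum over $f^1,\dots,f^r$ finishes the proof. $\square$

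A median need not depend continuously on $z$, so we use Kakutani's theorem [7] where [8] uses Brouwer's. It states that a correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point if it has a closed graph and nonempty convex values.

**Lemma 3.** *For any continuous functions $R_1,\dots,R_r$ on $\mathcal Y^{\mathcal X}$, there are $\zeta\in\Delta_r$ and $h\in H(\zeta)$ such that $\max_\ell R_\ell(h)=\sum_\ell\zeta_\ell R_\ell(h)$.*

*Proof.* The function $\sum_j\omega_j(x)L(h_j(x),y)$ is convex in $y$ and jointly continuous in $(\zeta,y)$. Its minimizers over the compact set $\mathcal Y$ therefore form a nonempty convex set, with a compact graph as $\zeta$ varies. Since $h_z^\eta$ is continuous in $z$, the correspondence $H$ also has nonempty convex values and a closed graph. The same holds for
$$(\zeta,h)\ \mapsto\ \Big(\operatorname*{argmax}_{\zeta'\in\Delta_r}\sum_\ell\zeta'_\ell R_\ell(h)\Big)\times H(\zeta)$$
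on $\Delta_r\times\mathcal Y^{\mathcal X}$. Any fixed point of this correspondence has the required property. $\square$

Combining Lemmas 2 and 3, with $\eta$ small enough that $3\eta M\le\delta$, gives the main upper bound.

**Theorem 4.** *In the setting of Section 2, assume that $L$ obeys the triangle inequality and that the problem has order at most $m$, where $m\ge2$. Let $\delta>0$.*

*(a) There are $z\in\Delta$ and $\eta>0$ such that $R(h_z^\eta)\le c_m\epsilon+\delta$.*

*(b) There are $z\in\Delta$, $\eta>0$ and a distribution weighted median $\mu$ for $(z,\eta)$ such that*
$$R\Big(\frac2m\,h_z^\eta+\Big(1-\frac2m\Big)\mu\Big)\le\Big(2-\frac1m\Big)\epsilon+\delta .$$

Together with Theorems 1 and 2, this settles the question of [8].

**Corollary 1.** *Fix $k\ge2$ and the absolute loss. Taking suprema over all full problems with $k$ sources, a finite input space and $\epsilon>0$,*
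$$\sup\ \inf_{z,\eta}\frac{R(h_z^\eta)}\epsilon=1+\frac{2(k-1)}{(1+\sqrt{k-1})^2},\qquad\sup\ \inf_h\frac{R(h)}\epsilon=2-\frac1k .$$

The two values agree for $k=2$. For $k\ge3$ the first is strictly larger, since $(1+\sqrt{k-1})^2<2k$.

## 5 An Adaptation Algorithm

Theorem 4 relies on a fixed point, and $R(h)$ is itself the maximum of a convex function over $\mathcal F$. For the absolute loss, both difficulties can be avoided if we do not insist on the form of the rule.

Consider the full problem, with $\mathcal Y$ an interval. Let $h$ range over the functions with $\min_jh_j(x)\le h(x)\le\max_jh_j(x)$, and let $\beta_{ij}\ge0$ for $i\ne j$. Define
$$\varphi_{i,x}(y)=D_i(x)\big(|h(x)-y|-|h_i(x)-y|\big)-\sum_{j\ne i}\beta_{ij}D_j(x)|h_j(x)-y|,$$
$$\Phi_i(h,\beta)=\epsilon\Big(1+\sum_{j\ne i}\beta_{ij}\Big)+\sum_x\max_{l\in[k]}\varphi_{i,x}(h_l(x)).$$
The algorithm minimizes $\max_i\Phi_i(h,\beta)$. With one auxiliary variable for each maximum, this is a linear program with $O(k|\mathcal X|+k^2)$ variables and $O(k^2|\mathcal X|)$ constraints.

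**Theorem 5.** *For the absolute loss and $k\ge2$, an optimal solution of this program satisfies $\mathcal L(D_\lambda,h,f)\le(2-1/k)\epsilon$ for all $\lambda\in\Delta$ and $f\in\mathcal F$. It can be computed in polynomial time from $\epsilon$ and explicit tables of the $D_i$ and $h_i$, given as rational numbers.*

*Proof.* We first show that $\Phi_i$ bounds the loss on $D_i$. The points $h_l(x)$ cut the real line into intervals and two rays, and $\varphi_{i,x}$ is convex on each closed piece. It is also bounded above by $D_i(x)|h(x)-h_i(x)|$. Its maximum over $\mathbb R$ is therefore attained at some $h_l(x)$. Hence, for $f\in\mathcal F$,
$$\mathcal L(D_i,h,f)=\mathcal L(D_i,h_i,f)+\sum_{j\ne i}\beta_{ij}\mathcal L(D_j,h_j,f)+\sum_x\varphi_{i,x}(f(x))\le\Phi_i(h,\beta).$$
In particular $\Phi_i\ge0$, so the program has an optimal value $\Phi^*$. It remains to bound this value.

By linear programming duality, some $z^*\in\Delta$ satisfies $\sum_iz_i^*\Phi_i(h,\beta)\ge\Phi^*$ for all admissible $(h,\beta)$. For $0<\rho<1$, put $z_i=(1-\rho)z_i^*+\rho/k>0$. Since $\Phi_i\ge0$, we have $\sum_iz_i\Phi_i(h,\beta)\ge(1-\rho)\Phi^*$.

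Now choose $\beta_{ij}=z_j/(kz_i)$. At each $x$, let $h(x)$ be the point $\hat y$ of Lemma 1 in case (ii), with $m=k$, $a_j=h_j(x)$, $w_{jj}=z_jD_j(x)$, and $w_{ij}=0$ for $i\ne j$. If all these weights vanish, let $h(x)=h_1(x)$. This choice is admissible, and (4) says exactly that $\sum_iz_i\varphi_{i,x}(y_i)\le0$ for all $y_1,\dots,y_k\in\mathcal Y$. Thus
$$(1-\rho)\Phi^*\le\sum_iz_i\Phi_i(h,\beta)\le\epsilon\Big(1+\frac1k\sum_i\sum_{j\ne i}z_j\Big)=\Big(2-\frac1k\Big)\epsilon .$$
Letting $\rho\to0$ completes the proof. $\square$

## 6 Power Losses

The losses $L(y,y')=|y-y'|^p$ with $p>1$ do not obey the triangle inequality. For these we determine the best factors that are independent of $k$.

For $0<\alpha<1$, let
$$V(\alpha)=\alpha(1-\alpha)^p+(1-\alpha)\alpha^p,\qquad e(\alpha)=\min_v\big(\alpha|1-v|^p+(1-\alpha)|v|^p\big).$$
With $q=1/(p-1)$, the unique minimizer is $v_\alpha=\alpha^q/(\alpha^q+(1-\alpha)^q)$. Define $C(\alpha)\ge1$ by
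$$C(\alpha)^p=\frac{V(\alpha)}{e(\alpha)}=\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)\big(\alpha^q+(1-\alpha)^q\big)^{p-1},$$
and let $C_p=\sup_\alpha C(\alpha)$. We have $C(\alpha)=1$ exactly when $v_\alpha=\alpha$, so $C_p=1$ if and only if $p=2$.

The number $C_p$ is Franchetti's constant. We use the known inequality [5, 10, 11] that every integrable real random variable $Z$ satisfies
$$\mathrm E|Z-\mathrm EZ|^p\le C_p^p\,\mathrm E|Z|^p.\tag{8}$$

**Theorem 6.** *Let $L(y,y')=|y-y'|^p$ with $p>1$. Taking suprema over all full problems with any number of sources, a finite input space, outputs in a compact interval and $\epsilon>0$,*
$$\sup\ \inf_{z,\eta}\frac{R(h_z^\eta)}\epsilon=(1+C_p)^p,\qquad\sup\ \inf_h\frac{R(h)}\epsilon=2^p .$$
*In particular, distribution weighted rules are suboptimal for every $p\ne2$.*

*Proof. Upper bounds.* Fix $f_0\in\mathcal F$. Minkowski's inequality through $h_i$ on each $D_i$ gives $R(f_0)\le2^p\epsilon$.

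For distribution weighted rules, apply (8) at each $x$ to $Z=h_j(x)-f_0(x)$, with $j$ drawn in proportion to $\omega_j(x)$. Multiplying by $\sum_j\omega_j(x)$ and summing over $x$ gives, for every $z$,
$$\sum_jz_j\mathcal L(D_j,h_z^\eta,h_j)\le C_p^p(\epsilon+\eta M).$$
Apply Lemma 3 with $\theta=1$, $\zeta=z$ and $R_j(h)=\mathcal L(D_j,h,h_j)$. It yields a $z$ for which each $\mathcal L(D_j,h_z^\eta,h_j)$ obeys this same bound. By Minkowski's inequality,
$$R(h_z^\eta)^{1/p}\le\epsilon^{1/p}+C_p(\epsilon+\eta M)^{1/p}.$$
Now let $\eta\to0$.

*Lower bounds.* Fix $\alpha$ and $k\ge3$, and abbreviate $C=C(\alpha)$ and $e=e(\alpha)$. Take $\mathcal Y=[-1,2]$ and one point $x_{ij}$ for each ordered pair of distinct sources. Set
$$D_i(x_{ij})=\frac\alpha{k-1},\qquad D_j(x_{ij})=\frac{1-\alpha}{k-1},\qquad h_i(x_{ij})=1,\qquad h_j(x_{ij})=0 .$$
The other sources give $x_{ij}$ no mass and predict $(k\alpha-1)/(k-2)$ there, so the $k$ predictions average to $\alpha$. Define
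$$f_i(x_{ij})=1+\frac{1-\alpha}C,\qquad f_i(x_{ji})=-\frac\alpha C\qquad(j\ne i),$$
and let $f_i=v_\alpha$ elsewhere.

Then $\mathcal L(D_i,h_i,f_i)=V(\alpha)/C^p=e$. For $j\ne i$, the function $f_i$ equals $v_\alpha$ on the support of $D_j$, except possibly at two points of total mass $1/(k-1)$, where $|f_i-h_j|\le2$. So every $f_i$ is consistent for $\epsilon=e+2^p/(k-1)$.

Given $z$ and $\eta$, choose $i$ with the smallest $z_i$, and put $\tau=(k-1)\eta/|\mathcal X|$. For all $j\ne i$,
$$h_z^\eta(x_{ij})=\frac{\alpha(z_i+\tau)}{\alpha z_i+(1-\alpha)z_j+\tau}\le\alpha,\qquad h_z^\eta(x_{ji})=\frac{\alpha(z_j+\tau)}{\alpha z_j+(1-\alpha)z_i+\tau}\ge\alpha .$$
Hence $\mathcal L(D_i,h_z^\eta,f_i)\ge(1+1/C)^pV(\alpha)=(1+C)^pe$. Letting $k\to\infty$ and then taking the supremum over $\alpha$ proves the first equality.

For the second, take $\alpha=1/2$, so that $C=1$ and $e=2^{-p}$. Then $f_i(x_{ij})=3/2$ and $f_j(x_{ij})=-1/2$. Every real $y$ satisfies $|y-3/2|^p+|y+1/2|^p\ge2$, so every $h$ has $\sum_i\mathcal L(D_i,h,f_i)\ge k$. Thus $R(h)\ge1=2^pe$, and we again let $k\to\infty$. $\square$

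## 7 Conclusion

For the absolute loss, the factor $3$ of Mansour, Mohri and Rostamizadeh is the best constant possible for distribution weighted rules, and no weighting based on the densities alone improves it. With $k$ sources the exact factor is $c_k$. Combining the weighted mean with a weighted median lowers it to $2-1/k$, and no rule does better. These results assume that the source distributions are known exactly. For power losses we have determined only the factors that are uniform in $k$, and their exact dependence on $k$ for general $p$ remains open.
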